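\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[nameinlink]{cleveref}
\Crefname{equation}{Eq.}{Eqs.}
\creflabelformat{equation}{#2#1#3}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}

\title{Edge universality and Gumbel laws for\\paired random matrices with pseudo-inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

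\begin{document}
\maketitle

\begin{abstract}
Let $X,Y$ be rectangular matrices whose corresponding entries form i.i.d.\ centred pairs, with a limiting dimensions ratio in $(0,\infty)\setminus\{1\}$. The pair may be real, or complex with vanishing pseudo-covariance, and may have any law with seven finite moments and correlation coefficient of modulus below one. We show that the eigenvalues of $XY^\dagger$ near a point of the spectral boundary, and the outermost eigenvalues, can be coupled with those of a Ginibre matrix of an explicit smaller size, to a precision finer than their spacing. This gives edge universality, Gumbel laws for the outermost and the rightmost eigenvalue, and the finite-size law for the loss of stability of $-I+XY^\dagger$.
\end{abstract}

\section{Introduction}
We study the matrix $XY^\dagger$, the least-squares linear map from the columns of $Y$ to those of $X$, when corresponding entries of the two matrices are dependent and need not be Gaussian.

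\begin{definition}[Paired Matrices]\label{def:paired}
Let $\F$ be $\mathbb{R}$ or $\mathbb{C}$. Let $(x,y)\in\F^2$ be a centred random vector with $\E|x|^7+\E|y|^7<\infty$ and
$$\E|x|^2=\sigma_x^2>0,\qquad \E|y|^2=\sigma_y^2>0,\qquad \E x\bar y=\tau\sigma_x\sigma_y,\qquad|\tau|<1.$$
For $\F=\mathbb{C}$ we also require $\E x^2=\E y^2=\E xy=0$. We call $X,Y\in\F^{N\times P}$ Paired Matrices if the pairs $(X_{i\mu},Y_{i\mu})$ are independent copies of $(x,y)/\sqrt N$.
\end{definition}

\begin{definition}[Ginibre Matrix]
A Ginibre Matrix of size $n$ is a matrix in $\F^{n\times n}$ with independent centred Gaussian entries of variance $1/n$, circularly symmetric if $\F=\mathbb{C}$.
\end{definition}

\Cref{def:paired} allows discrete laws, and it allows $x$ to be a non-linear function of $y$. The latter occurs in attractor neural networks, where $XY^\dagger$ is the connectivity matrix and $-I+XY^\dagger$ serves as a model of the Jacobian \cite{cohenlengyel}. Throughout, the law of $(x,y)$ is fixed and $P/N\to\alpha\in(0,\infty)\setminus\{1\}$.

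For Gaussian pairs, Cohen \cite{cohen} derived that the limiting spectrum of $XY^\dagger$ is a disc, together with $0$ if $\alpha<1$, assuming a conjecture on the absence of outliers for $XY^*$. Stability is decided by a single eigenvalue at the boundary of this disc. We therefore ask how individual eigenvalues are placed at the boundary, and whether the answer depends on the law of the entries.

Complex Gaussian pairs reduce to an exactly solvable induced spherical ensemble \cite{fischmann}. For the ratio of two \emph{independent square} matrices, universality results were obtained in \cite{chafai,vianna}. Spectral convergence on the macroscopic scale is now known for polynomials in GUE matrices \cite{collins}. For a \emph{single} matrix with i.i.d.\ entries, edge universality is due to Cipolloni, Erd\H{o}s and Schr\"oder \cite{cesedge}, and the Gumbel laws to Cipolloni, Erd\H{o}s and Xu \cite{cex}; deterministic deformations are treated in \cite{ccej}. These last three works are the closest to ours. They rest on Girko's formula and optimal local laws, and do not apply to $XY^\dagger$, whose entries are all dependent. We use neither tool. Our starting point is that eigenvalue counts are locally constant wherever the resolvent is bounded on the counting contour, so a comparison of two ensembles only has to differentiate a cutoff function.

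\section{Results}
We denote $\ell=|P-N|$ and define a centre, a radius and an effective size by
\begin{equation}\label{eq:crn}
c=\frac{\sigma_x}{\sigma_y}\tau,\qquad
r^2=\frac{\sigma_x^2}{\sigma_y^2}\left(1-|\tau|^2\right)\frac{\min(N,P)}{\ell},\qquad
n=\ell\,\frac{\min(N,P)}{\max(N,P)},
\end{equation}
with $n$ rounded to a nearest even integer. If $P<N$ we discard $N-P$ zero eigenvalues of $XY^\dagger$. The remaining eigenvalues $\lambda_k$ are rescaled to $\zeta_k=(\lambda_k-c)/r$.

Let $\eps>0$ be a sufficiently small absolute constant, and put $\varpi(z)=\exp\left(-2n(|z|-1)_+^2\right)$. We partition the plane into square \emph{tiles} $Q$ of side $n^{-1/2-\eps}$, with centres $z_Q\in n^{-1/2-\eps}(\mathbb{Z}+i\mathbb{Z})$. A \emph{window} is a deterministic family $\mathcal Q$ of tiles such that
$$\big||z_Q|-1\big|\le2n^{-1/2+\eps}\ \text{ for all }Q\in\mathcal Q,\qquad \sum_{Q\in\mathcal Q}\varpi(z_Q)\le n^{5\eps}.$$
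A window may cover a small neighbourhood of one boundary point, or the whole thin annulus in which the outermost eigenvalues lie.

\begin{theorem}\label{th1}
For paired matrices and any window $\mathcal Q$, there is a coupling of $X,Y$ with a Ginibre matrix $G$ of size $n$ over $\F$ such that, with probability at least $1-Cn^{-\eps}$:
\begin{enumerate}
\item[(i)] all $\zeta_k$ and all eigenvalues of $G$ have modulus below $1+n^{-1/2+\eps}$;
\item[(ii)] every tile of $\mathcal Q$ contains as many of the $\zeta_k$ as it contains eigenvalues of $G$.
\end{enumerate}
The constant $C$ does not depend on $N$ or $\mathcal Q$.
\end{theorem}

The eigenvalue spacing is of order $n^{-1/2}$, so the coupling resolves individual eigenvalues. The law of $(x,y)$ enters only through $\F$, $c$ and $r$. To state the consequences, let $\vartheta=1/2$ for $\F=\mathbb{R}$ and $\vartheta=1$ for $\F=\mathbb{C}$, and
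$$\gamma_n=\log n-2\log\log n-\log(2\pi),\qquad
\gamma'_n=\tfrac12\left(\log n-5\log\log n-\log(2\pi^4)\right).$$

\begin{theorem}\label{th2}
For paired matrices and any $t\in\mathbb{R}$,
\begin{align}
\Prob\left(\max_k|\zeta_k|\le1+\sqrt{\frac{\gamma_n}{4n}}+\frac{t}{\sqrt{4n\gamma_n}}\right)&\to\exp\left(-\vartheta e^{-t}\right),\label{eq:gumbel1}\\
\Prob\left(\max_k\re\zeta_k\le1+\sqrt{\frac{\gamma'_n}{4n}}+\frac{t}{\sqrt{4n\gamma'_n}}\right)&\to\exp\left(-\vartheta e^{-t}\right).\label{eq:gumbel2}
\end{align}
Moreover, if $|z_0|=1$ and $f\ge0$ is continuous with compact support, then $\E\exp\left(-\sum_kf(\sqrt n(\zeta_k-z_0))\right)$ differs by $o(1)$ from the same quantity for the Ginibre matrix of size $n$ over $\F$.
\end{theorem}

The local point process at every boundary point is thus the Ginibre edge process \cite{borodin}, including the two real boundary points when $\F=\mathbb{R}$. In particular, for the laws in \Cref{def:paired}, the circle found in \cite{cohen} is unconditionally the outer boundary of the $\lambda_k$.

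We call a matrix stable if all its eigenvalues have negative real part. Suppose that $\re c<1$. The critical load for the stability of $-I+XY^\dagger$ predicted in \cite{cohenlengyel} is
$$\alpha_S=\frac{(1-\re c)^2}{(1-\re c)^2+(1-|\tau|^2)\sigma_x^2/\sigma_y^2}.$$

\begin{corollary}\label{cor}
For paired matrices with $\re c<1$, let $\gamma'=\gamma'_{N\alpha_S(1-\alpha_S)}$ and $t\in\mathbb{R}$. If
$$\frac PN=\alpha_S-\sqrt{\frac{\alpha_S(1-\alpha_S)}{N}}\left(\sqrt{\gamma'}+\frac{t+o(1)}{\sqrt{\gamma'}}\right),$$
then the probability that $-I+XY^\dagger$ is stable converges to $\exp(-\vartheta e^{-t})$.
\end{corollary}

Stability is lost at a distance of order $\sqrt{\log N/N}$ below $\alpha_S$, over a range of loads of order $(N\log N)^{-1/2}$. Firing rates are positive, so we also treat entries that are not centred.

\begin{theorem}\label{th3}
In \Cref{def:paired}, replace the entries $(x,y)$ by $(x+m_x,y+m_y)$, with constants $m_x,m_y\in\F$ and $m_y\ne0$. Let $z_*=(m_x/m_y-c)/r$. If $\lim|z_*|<1$, \Cref{th1} holds unchanged. If $\lim|z_*|>1$, it holds after removing one eigenvalue $\zeta_k$, which on the same event satisfies $|\zeta_k-z_*|\le CN^{-1/2}$.
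\end{theorem}

We do not treat $\alpha=1$, the interior of the disc, or the pattern-dependent gains in the full Jacobian of \cite{cohenlengyel}. We have not optimised the number of moments.

\section{Proofs}
All statements are for large $N$. We write $A\lesssim B$ for $A\le Cn^{C'\eps}B$ with an absolute constant $C'$. An event holds \emph{with overwhelming probability} if its complement has probability $O(n^{-D})$ for every $D$.

If $P<N$, the $\lambda_k$ are the eigenvalues of $(Y^\dagger X)^T=X^T(Y^T)^\dagger$. We may therefore assume $P>N$. Let $w=(x/\sigma_x-\tau y/\sigma_y)/\sqrt{1-|\tau|^2}$, and let $W$ be the corresponding matrix. Rescale $Y$ so that $y$ has variance one. When $Y$ has full rank, the $\zeta_k$ are the eigenvalues of
$$M=\sqrt{\ell/N}\;WY^*(YY^*)^{-1}.$$
The pair $(w,y)$ has the second moments of two independent standard Gaussians over $\F$, and $n=N\ell/P+O(1)$.

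Fix a window. Let $\Gamma$ be the union of the boundaries of its tiles and the circle $|z|=1+n^{-1/2+\eps}$. Let $\mathcal Z\subset\Gamma$ be an $n^{-5}$-net with at most $n^6$ points. The \emph{count vector} $\mathbf c(M)$ lists the number of eigenvalues of $M$ in each tile of the window, and the number on or outside the circle. We will show that the laws of $\mathbf c(M)$ and $\mathbf c(G)$ are within $Cn^{-\eps}$ in total variation. We first bound the Ginibre resolvent on $\Gamma$. We then carry this bound, together with the law of the counts, to Gaussian pairs and from there to general pairs.

The first lemma is a Hilbert--Schmidt relative of the least singular value bounds obtained by supersymmetry in \cite{cesleast,cesxright}. We use a change of variables in the spirit of \cite{edelman,fyodorov}. Put $\varpi_*(z)=\varpi(z)^{1/2}$ if $\F=\mathbb{R}$ and $|\im z|\le n^{-1/2}$, and $\varpi_*(z)=\varpi(z)$ otherwise.

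\begin{lemma}\label{lem:tail}
Let $G$ be a Ginibre matrix of size $n$ and $R(z)=(z-G)^{-1}$. For $\big||z|-1\big|\le3n^{-1/2+\eps}$ and $K\ge n^{1/100}$,
$$\Prob\left(\|R(z)\|_\HS\ge Kn^{3/4}\right)\lesssim\varpi_*(z)/K.$$
\end{lemma}

\begin{proof}
Write $z=a+ib$ and $u=|z|^2$. For $\F=\mathbb{C}$, let $\xi$ be an independent copy of a column of $G$. For $\F=\mathbb{R}$, let $\re\xi$ and $\im\xi$ be two independent such copies. Set $v=R\xi$. Given $G$, the Gaussian quadratic form $\|v\|^2$ has mean at least $\|R\|_\HS^2/n$, and by the Paley--Zygmund inequality it exceeds half its mean with probability at least $1/12$. So it suffices to bound $\Prob(\|v\|^2\ge K^2\sqrt n/2)$.

The map $v\mapsto(z-G)v$ has real Jacobian $|\det(z-G)|^2$. Hence the density of $R\xi$ at a point $v$ is the density of the Gaussian vector $Gv+\xi$ at $zv$, multiplied by
$$J=\E\left[|\det(z-G)|^2\;\middle|\;Gv+\xi=zv\right].$$
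This density is invariant under phases, and under the unitary or orthogonal group of $\F^n$. We may thus take $v=\sqrt{s_1}e_1$ in the complex case, and $v=\sqrt{s_1}e_1+i\sqrt{s_2}e_2$ with $s_1\ge s_2$ in the real case. Let $k=1$ and $k=2$ respectively, and $q_j=1/(1+s_j)$. By Gaussian regression, the conditional law of $z-G$ is that of
$$\diag(B,zI_{n-k})-G\diag(\sqrt{q_1},\ldots,\sqrt{q_k},1,\ldots,1),$$
where $B=zq_1$ for $k=1$, and for $k=2$
$$B=\begin{pmatrix}ib+aq_1&-b\sqrt{s_1s_2}\,q_2\\ b\sqrt{s_1s_2}\,q_1&ib+aq_2\end{pmatrix},\qquad \det B=ibz(q_1+q_2)+uq_1q_2.$$
Distinct minors of $G$ are orthogonal in $L^2$, and a minor of order $j$ has second moment $j!/n^j$. Expanding the determinant in minors gives $J=(n-k)!\,n^{k-n}e^{nu}\hat J$, where
$$\hat J=\begin{cases}uq_1^2\phi_0+q_1\phi_1,&k=1,\\
|\det B|^2\phi_0+\left(q_2\|Be_1\|^2+q_1\|Be_2\|^2\right)\phi_1+q_1q_2\phi_2,&k=2,\end{cases}$$
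and, for a Poisson variable $\mathcal N$ of mean $nu$,
$$\phi_j=n^{-j}\,\E\left[\frac{(n-k-\mathcal N+j)!}{(n-k-\mathcal N)!};\ \mathcal N\le n-k\right].$$
Take $\lambda=\log\max(u,1)+n^{-1/2-\eps}$. For $j\le2$ the integrand is at most $Cn^{j(1/2+\eps)}e^{\lambda(n-\mathcal N)}$, and $\E e^{\lambda(n-\mathcal N)}=\exp(n\lambda+nu(e^{-\lambda}-1))\le C\varpi$. Therefore $\phi_j\lesssim n^{-j/2}\varpi$.

Define $t_j=s_j/\sqrt n$ and
$$g_j=n\left(\log(1-q_j)+uq_j\right)\le n\left((u-1)q_j-q_j^2/2\right).$$
We will use the bounds
\begin{equation}\label{eq:g}
e^{g_j}\le C/\varpi\ \text{ always},\qquad e^{g_j}\le C\ \text{ if }t_j\ge n^\eps,\qquad e^{g_j/2}(1+1/t_j)^5\le C\ \text{ if }t_j\le n^{-2\eps}.
\end{equation}
The last one holds because $g_j\le-n^{4\eps}/C$ for $1\le s_j\le n^{1/2-2\eps}$, and $e^{g_j/2}\le s_j^5e^{-n/C}$ for $s_j\le1$.

In the complex case the radial volume element is $\pi^ns_1^{n-1}ds_1/(n-1)!$, so $s_1$ has density $ns_1^{-1}e^{g_1}\hat J$. For $t_1\ge n^\eps$ this is $\lesssim\varpi\sqrt n/s_1^2$, and integration gives the bound $\varpi/K^2$.

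In the real case $s_1,s_2$ are the eigenvalues of the Gram matrix of $\re v,\im v$. The volume element is $\frac{(2\pi)^n}{4(n-2)!}(s_1s_2)^{(n-3)/2}(s_1-s_2)\,ds_1ds_2$, so $(s_1,s_2)$ has density
\begin{equation}\label{eq:realdensity}
\frac{n^2}{4}\,\frac{s_1-s_2}{(s_1s_2)^{3/2}}\,\exp\left(\frac{g_1+g_2}{2}-\frac{nb^2}{2}(s_1-s_2)^2q_1q_2\right)\hat J.
\end{equation}
Since $q_1\le q_2$, we have $|\det B|^2\le Cq_2^2(b^2+q_1q_2)$ and $q_2\|Be_1\|^2+q_1\|Be_2\|^2\le Cq_2(b^2+q_1q_2)$. With $\nu=b\sqrt n$, this gives
$$\hat J\lesssim\varpi\,n^{-2}\,t_2^{-1}(1+1/t_2)^2\left(\nu^2+1/t_1\right).$$
We need the probability of $t_1\ge K^2/4$. On this region, by \Cref{eq:g,eq:realdensity}, the density of $(t_1,t_2)$ is
$$\lesssim\varpi E\,\frac{(t_1-t_2)(\nu^2+1/t_1)}{t_1^{3/2}(1+t_2)^{5/2}}\,e^{-2\nu^2\theta},\qquad\theta=\frac{(t_1-t_2)^2}{8t_1(1+t_2)},$$
where $E=\varpi^{-1/2}$ for $t_2\le n^\eps$ and $E=1$ otherwise. For $t_2\le n^\eps$ we have $\theta\ge n^{1/50-\eps}/C$, whereas $\varpi^{-1/2}\le e^{9n^{2\eps}}$. Thus $Ee^{-\nu^2\theta}\le1$ if $|\nu|\ge1$, and $\varpi Ee^{-\nu^2\theta}\le\varpi_*$ in all cases.

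We integrate the remaining factors, which include one copy of $e^{-\nu^2\theta}$, over $t_2$. On $t_2\le t_1/2$, the inequality $\nu^2e^{-\nu^2\theta}\le1/\theta$ bounds them by $Ct_1^{-3/2}(1+t_2)^{-3/2}$. On $t_2\ge t_1/2$, the substitution $\delta=t_1-t_2$ bounds their integral by
$$Ct_1^{-4}\int_0^{t_1}\delta\,(\nu^2+1/t_1)\,e^{-\nu^2\delta^2/(16t_1^2)}\,d\delta\le Ct_1^{-2}.$$
The density of $t_1$ is therefore $\lesssim\varpi_*t_1^{-3/2}$ on $t_1\ge K^2/4$, which proves the lemma.
\end{proof}

We will use the following consequences of the Hanson--Wright inequality \cite{hw}. Let $B$ be a deterministic complex matrix whose dimensions are of order $n$. Let $g,g'$ be independent Gaussian vectors over $\F$ with $\E\|g\|^2=\E\|g'\|^2=1$ and i.i.d.\ entries as in a Ginibre matrix. Let $U,U'$ be independent Haar matrices over $\F$, and let $a,b$ be unit vectors over $\F$. Write $\langle B\rangle$ for the normalised trace. With overwhelming probability, and whenever the dimensions agree,
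\begin{equation}\label{eq:conc}
|g^*Bg'|,\quad|g^*Bg-\langle B\rangle|,\quad|a^*U^*BU'b|,\quad|a^*U^*BUb-\langle B\rangle a^*b|\quad\le\quad n^{\eps-1}\|B\|_\HS.
\end{equation}
The Haar bounds follow from the Gaussian ones by Gram--Schmidt orthogonalisation of two Gaussian vectors.

\begin{lemma}\label{lem:contour}
With probability at least $1-Cn^{-\eps}$, all eigenvalues of $G$ have modulus below $1+n^{-1/2+\eps}$, and all entries of $R(z)-z^{-1}I$ are $\lesssim n^{-0.22}$ in modulus for every $z\in\mathcal Z$.
\end{lemma}

\begin{proof}
Let $u=|z|^2$, and let $\mathcal N$ be Poisson with mean $nu$. The exact formulas of \cite{ginibre,edelman,eks} show that the non-real eigenvalues of $G$ have planar intensity at most $\frac n\pi\Prob(\mathcal N\le n-1)$. They also show that for $\F=\mathbb{R}$ and $u\ge1/2$ the real eigenvalues have linear intensity at most $C\sqrt n\left(\Prob(\mathcal N\le n-1)+(ue^{1-u})^{n/2}\right)$. Since $\Prob(\mathcal N\le n)\le(ue^{1-u})^n$ for $u\ge1$, the first claim follows. Near $\Gamma$, the two intensities are at most $Cn\varpi$ and $C\sqrt n$.

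Let $h=n^{-1/2-5\eps}$, and let $\Gamma_h$ be the $h$-neighbourhood of $\Gamma$. The weight $\varpi$ varies by a bounded factor on the $h$-neighbourhood of each tile of the window, and is smaller than any power of $n^{-1}$ near the circle. So $n\int_{\Gamma_h}\varpi\le Cn^{-\eps}$. The set $\Gamma_h\cap\mathbb{R}$ has length at most $Cn^{2\eps}h$, because the real axis passes through the centres of tiles. Hence $\Gamma_h$ contains no eigenvalue, except with probability $Cn^{-\eps}$.

On this event the function $\Psi(z)=\left(n^{-0.39}\|R(z)\|_\HS^{1/2}-1\right)_+$ is subharmonic in $\Gamma_h$, so $\sup_\Gamma\Psi\le h^{-2}\int_{\Gamma_h}\Psi$. Integrating the tail in \Cref{lem:tail} gives $\E\Psi(z)\lesssim n^{-0.03}\varpi_*(z)$. Also $h^{-2}\int_{\Gamma_h}\varpi_*\lesssim1$, since the part of $\Gamma_h$ with $|\im z|\le n^{-1/2}$ has area at most $Cn^{-1+\eps}$. By Markov's inequality,
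$$\sup_{z\in\Gamma}\|R(z)\|_\HS\le4n^{0.78}$$
with probability at least $1-Cn^{-\eps}$.

Put $\eta=n^{-0.22}$. The law of $G$ is invariant under Haar conjugation, so \Cref{eq:conc} gives $|R_{ab}|\lesssim\eta$ for $a\ne b$ and $|R_{aa}-R_{11}|\lesssim\eta$, for all $z\in\mathcal Z$. Let $R'$ be the resolvent of $G$ with its first row and column removed. Its entries are $R_{ab}-R_{a1}R_{1b}/R_{11}$, so $\|R'\|_\HS\lesssim n(\eta+\eta^2/|R_{11}|)$. It is independent of the removed row and column, so the Schur complement formula and \Cref{eq:conc} give $|1/R_{11}-z|\lesssim\eta+\eta^2/|R_{11}|$. Multiplying by $|R_{11}|$ and solving yields $|R_{11}-1/z|\lesssim\eta$.
\end{proof}

Both comparisons use the same cutoff. Placing a cutoff inside the test function of a Lindeberg argument is an idea used by Tao and Vu \cite{taovu}. Fix a smooth $\chi:\mathbb{R}\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and an integer $p\ge35/\eps$.

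\begin{lemma}\label{lem:cutoff}
For $\mathbf e\in\mathbb{C}^I$ with $|I|\le n^{10}$, let $F(\mathbf e)=\chi\left(\sum_\iota|\mathbf e_\iota|^{2p}\right)$. Then $F=1$ if $\max_\iota|\mathbf e_\iota|\le n^{-\eps}$, and $\max_\iota|\mathbf e_\iota|\le2$ on the support of $F$. For $1\le l\le7$,
$$\sum_{\iota_1,\ldots,\iota_l}\left|\partial_{\iota_1}\cdots\partial_{\iota_l}F\right|\le Cn^\eps,$$
where each $\partial_\iota$ is the derivative in $\mathbf e_\iota$ or in its conjugate.
\end{lemma}

\begin{proof}
The first two claims are immediate. By the chain rule, the sum is at most a bounded combination of products $\prod_m\sum_\iota|\mathbf e_\iota|^{2p-j_m}$ with $\sum_mj_m=l$. On the support of $F$, H\"older's inequality bounds the $m$-th factor by $2|I|^{j_m/2p}$.
\end{proof}

The next lemma is the source of the effective size $n$. Expansions of symmetric functions in power sums appear in \cite{goetze}.

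\begin{lemma}\label{lem:sym}
Let $C_0\ge1$. Let $\phi$ be a smooth function on $[-C_0,C_0]^{4N}$, symmetric and even in each variable, whose partial derivatives of orders $2$ and $6$ are bounded by $K_2$ and $K_6$. Suppose that $d,d'$ each have at most $N$ non-zero entries, and that $|\sum_jd_j^k-\sum_j(d'_j)^k|\le\Delta$ for $k=2,4$, where $1\le\Delta\le\sqrt N$. Then
$$|\phi(d)-\phi(d')|\le C(\Delta K_2+NK_6).$$
\end{lemma}

\begin{proof}
Call $\sum_j(d_j^2,d_j^4)\in\mathbb{R}^2$ the moment vector of a collection of entries. We use three observations.

First, by evenness, inserting or deleting one non-zero entry changes $\phi$ by at most $CK_2$.

Second, replacing $m$ entries by $m$ others with the same moment vector, zeros being allowed, changes $\phi$ by at most $C_mK_6$. Indeed, the Taylor polynomial of degree five at the origin in these $m$ variables is symmetric and even in each of them, so it is a function of their moment vector.

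Third, the map $(s,t)\mapsto(s^2+t^2,s^4+t^4)$ is a local diffeomorphism at $(1/3,2/3)$. So for any $\rho\ge1$ there is $m=O(\rho)$ for which the moment vectors of $m$ copies of $s$ and $m$ copies of $t$, with $s,t\in[0,1]$, cover a disc of radius $\rho$. We call these $2m$ entries a reservoir of radius $\rho$.

Add reservoirs of radius $2\Delta$ to $d$ and $d'$ so that their moment vectors agree. This costs $C\Delta K_2$. The vectors $-(d_j^2,d_j^4)$ and $((d'_j)^2,(d'_j)^4)$ now sum to zero. By the Steinitz lemma \cite{steinitz}, planar vectors with sum zero can be ordered so that every partial sum has norm at most twice their largest norm. Add one more reservoir, of bounded radius, set to the centre of its disc. Delete the entries of $d$ and insert those of $d'$ in the Steinitz order, each time adjusting this reservoir to keep the total moment vector fixed. There are $O(N)$ steps, and each changes a bounded number of entries, so each costs $CK_6$. Fewer than $4N$ positions are in use at any time. Finally delete the last reservoir.
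\end{proof}

\begin{proof}[Proof of \Cref{th1} for Gaussian entries]
Here $W$ and $Y$ are independent. Let $\bar G$ be a $4N\times4N$ Gaussian matrix, independent of $Y$, with i.i.d.\ entries distributed as those of $G$. By the singular value decomposition of $Y$, the matrix $M$ is unitarily similar to one with the law of the upper left $N\times N$ block of $\bar GD$. Here $D=\diag(d)$, with $d_j=\sqrt{n\ell}/(Ns_j(Y))$ for $j\le N$ in terms of the singular values of $Y$, and $d_j=0$ for $j>N$. The other eigenvalues of $\bar GD$ are zero. In the same way, $G$ corresponds to the vector $d^0$ consisting of $n$ ones followed by zeros.

With overwhelming probability all $s_j(Y)$ lie in $[C^{-1},C]$ \cite{davidson}. The inverse Wishart moments \cite{vonrosen,maiwald} are $\E\tr(YY^*)^{-1}=N^2/\ell+O(1)$ and $\E\tr(YY^*)^{-2}=N^3P/\ell^3+O(1)$. Both traces have bounded variance, by the Gaussian Poincar\'e inequality and the bound $\E\tr(YY^*)^{-k}=O(N)$ for fixed $k$. Hence, except with probability $Cn^{-0.2}$,
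\begin{equation}\label{eq:d}
\max_jd_j\le C,\qquad\Big|\sum_jd_j^2-n\Big|\le n^{0.1},\qquad\Big|\sum_jd_j^4-n\Big|\le n^{0.1}.
\end{equation}

Now let $d$ be any bounded real vector, and let $\psi_0=n^{-0.21}$. For a set $\mathcal E$ of count vectors, define
$$T(z)=(I-\bar GD/z)^{-1}\bar G,\qquad
\Phi(\bar G,d)=\mathbf 1\{\mathbf c(\bar GD)\in\mathcal E\}\;F\Big(\big(T_{ab}(z)/\psi_0\big)_{z\in\mathcal Z,a,b}\Big),$$
with $\Phi=0$ if one of the inverses does not exist. We have $(I-\bar GD/z)^{-1}=I+TD/z$. So on the support of the cutoff,
\begin{equation}\label{eq:hs}
\max_{z\in\mathcal Z}\|(z-\bar GD)^{-1}\|_\HS\le Cn^{0.79},
\end{equation}
and no eigenvalue lies on $\Gamma$. The indicator is therefore locally constant on that support, and $\Phi$ is smooth in $d$.

Since $\partial T_{ab}/\partial d_j=T_{aj}T_{jb}/z$, every derivative of order $k$ of $T_{ab}/\psi_0$ is $O(\psi_0^k)$ on the support. By \Cref{lem:cutoff}, the derivatives of order $1\le k\le6$ of $\phi(d)=\E\Phi(\bar G,d)$ are $\lesssim\psi_0^k$. The function $\phi$ is symmetric, as the law of $\bar G$ is invariant under conjugation by permutations. It is even in each variable: for a diagonal sign matrix $S$, the substitution $(\bar G,D)\mapsto(\bar GS,SD)$ preserves $\bar GD$ and sends $T$ to $TS$. For $d$ as in \Cref{eq:d}, \Cref{lem:sym} now gives
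\begin{equation}\label{eq:compare1}
|\phi(d)-\phi(d^0)|\lesssim n^{0.1}\psi_0^2+n\psi_0^6\lesssim n^{-0.26},
\end{equation}
uniformly in $\mathcal E$.

At $d=d^0$, split off the first $n$ coordinates. Then
$$\bar G=\begin{pmatrix}G&G_1\\G_2&G_3\end{pmatrix},\qquad
T=\begin{pmatrix}z^2R-zI&zRG_1\\zG_2R&G_3+G_2RG_1\end{pmatrix}.$$
By \Cref{lem:contour}, Gaussian tail bounds and \Cref{eq:conc}, all entries of $T$ are $\lesssim n^{-0.22}$ on $\mathcal Z$ with probability at least $1-Cn^{-\eps}$. The cutoff then equals $1$.

Take $\mathcal E$ to be the set of all count vectors in \Cref{eq:compare1}. It follows that the cutoff has expectation at least $1-Cn^{-\eps}$ at $d$ as well. We may therefore drop the cutoff on both sides of \Cref{eq:compare1}, for any $\mathcal E$, at a cost of $Cn^{-\eps}$. Averaging over $Y$ gives the total variation bound. A maximal coupling of the count vectors, together with the first claim of \Cref{lem:contour}, proves the theorem for Gaussian entries.
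\end{proof}

This argument also shows that, for Gaussian entries, \Cref{eq:hs} holds with $M$ in place of $\bar GD$ with probability at least $1-Cn^{-\eps}$.

\begin{proof}[Proof of \Cref{th1} for general entries]
Let $Z=\sqrt{\ell/N}\,W-zY$ and $A=ZY^*$. Consider the linearisation and its inverse
\begin{equation}\label{eq:lin}
\cL(z)=\begin{pmatrix}0&Z\\Y^*&-I_P\end{pmatrix},\qquad
\cR(z)=\cL(z)^{-1}=\begin{pmatrix}A^{-1}&A^{-1}Z\\Y^*A^{-1}&Y^*A^{-1}Z-I_P\end{pmatrix}.
\end{equation}
The inverse exists exactly when $Y$ has full rank and $z$ is not an eigenvalue of $M$, and then $A=(M-z)YY^*$. Put
$$\Pi(z)=\diag\left(-\frac{N}{\ell z}I_N,\ -\frac\ell PI_P\right).$$
We use $i$ for coordinates in the first block and $\mu$ for those in the second. Let $\mathbf f_1$ and $\mathbf f_2$ be the unit vectors with equal positive entries on the first and on the second block respectively, and zeros elsewhere. The labels $a,b$ range over the $N+P$ coordinate vectors and $\mathbf f_1,\mathbf f_2$, and $\cR_{ab}=a^*\cR b$.

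Let $\psi=n^{-1/5}$. Let $\mathbf e$ consist of all the numbers $(\cR(z)-\Pi(z))_{ab}/\psi$ with $z\in\mathcal Z$, and of all the entries of $Y$. Define
$$\Phi(W,Y)=\mathbf 1\{\mathbf c(M)\in\mathcal E\}\,F(\mathbf e),$$
with $\Phi=0$ if one of the inverses does not exist. On the support of the cutoff, $\|Y\|\le Cn$ and $\|\cR(z)\|\le Cn$ for $z\in\mathcal Z$. By the resolvent identity, $\cL$ is then invertible on all of $\Gamma$, and
\begin{equation}\label{eq:good}
|(\cR(z)-\Pi(z))_{ab}|\le C\psi\qquad(z\in\Gamma).
\end{equation}
As before, the indicator is locally constant on the support, so $\Phi$ is smooth everywhere. On the support we also have
\begin{equation}\label{eq:entries}
\cR_{aa}=O(1),\qquad\cR_{ab}=O(\psi)\ \ (a\ne b),\qquad\sum_\mu\cR_{\mu b}=\sqrt P\,\cR_{\mathbf f_2b}=O(\sqrt n).
\end{equation}
The last bound holds equally for sums over $i$, for sums over the second index, and with a bounded number of terms omitted.

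\emph{The cutoff for Gaussian entries.} Put $\eta=n^{-0.21}$. By \Cref{eq:hs,eq:lin} and the norm bounds on $W$, $Y$ and $(YY^*)^{-1}$, we have $\|\cR\|_\HS\le Cn\eta$ on $\mathcal Z$ with probability at least $1-Cn^{-\eps}$. The law of $\cR$ is invariant under independent Haar conjugations of the two blocks. Its lower right block has trace exactly $N-P=-\ell$. By \Cref{eq:conc}, we obtain $|(\cR-\Pi)_{ab}|\lesssim\eta$ for all $a,b$ as soon as we show $|\langle A^{-1}\rangle+N/(\ell z)|\lesssim\eta$.

To see this, fix $\mu$, and let $A_\mu$ be $A$ computed without the columns $Z_\mu,Y_\mu$. We already know that $|\cR_{\mu\mu}+\ell/P|\lesssim\eta$, and that the entries of the off-diagonal blocks are $\lesss\eta$. The entries of $A_\mu^{-1}-A^{-1}$ equal $-\cR_{i\mu}\cR_{\mu i'}/\cR_{\mu\mu}$, so they are $\lesssim\eta^2$. The Schur complement formula reads
$$-1/\cR_{\mu\mu}=1+Y_\mu^*A_\mu^{-1}Z_\mu .$$
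As $A_\mu$ is independent of the $\mu$-th columns, \Cref{eq:conc} gives $|P/\ell-1+z\langle A^{-1}\rangle|\lesssim\eta$, as required. Since also $|Y_{i\mu}|\le n^{-\eps}$ with overwhelming probability, $F(\mathbf e)=1$ with probability at least $1-Cn^{-\eps}$ for Gaussian entries.

\emph{Interpolation.} Let $(W_t,Y_t)=\sqrt t\,(W,Y)+\sqrt{1-t}\,(W',Y')$, where $(W',Y')$ is an independent Gaussian pair. Each site $s=(i,\mu)$ carries two or four real coordinates. For a list $\mathbf j$ of $k$ such coordinates, let $\kappa_{\mathbf j}$ be the corresponding joint cumulant of $(w,y)$, and let $\partial_{s,\mathbf j}$ be the corresponding derivative at the site $s$. The cumulants of order at most two agree with the Gaussian ones, so the cumulant expansion \cite{lytova} gives
\begin{equation}\label{eq:cumulant}
\frac{d}{dt}\E\Phi(W_t,Y_t)=\sum_{k=3}^6\frac{t^{k/2-1}}{2(k-1)!}\sum_{|\mathbf j|=k}\kappa_{\mathbf j}\,\E\Big[N^{-k/2}\sum_s\partial_{s,\mathbf j}\Phi\Big]
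+O\Big(n^{-3/2}\max_{s,|\mathbf j|=7}\|\partial_{s,\mathbf j}\Phi\|_\infty\Big).
\end{equation}

A first derivative of $\cL$ at the site $(i,\mu)$ is a linear combination of the matrix units $E_{i\mu}$ and $E_{\mu i}$, with bounded coefficients that do not depend on the site. Thus a derivative of order $m\ge1$ of $(\cR-\Pi)_{ab}/\psi$ is a combination, again with such coefficients, of \emph{chains}
$$\psi^{-1}\cR_{ac_1}\cR_{c_1'c_2}\cdots\cR_{c_m'b},\qquad\{c_j,c_j'\}=\{i,\mu\}.$$
By \Cref{eq:entries}, a chain is $O(\psi)$ if neither $a$ nor $b$ lies in $\{i,\mu\}$. It is $O(\psi^{-m/2})$ if $\{a,b\}\ne\{i,\mu\}$, and it is $O(\psi^{-1})$ in all cases. The derivatives of an entry of $Y$ are bounded and vanish outside its own site. By \Cref{lem:cutoff}, the remainder in \Cref{eq:cumulant} is $\lesssim n^{-3/2}\psi^{-7}=n^{-1/10}$.

For the other terms we apply the chain rule. The derivatives of $F$ do not depend on the site, so by \Cref{lem:cutoff} it suffices to prove the following. Fix $l\le k$ components of $\mathbf e$ or their conjugates, with repetitions allowed, and distribute $k$ derivatives among them, at least one to each. Then the product, summed over sites and multiplied by $N^{-k/2}$, is $O(n^{-1/10})$.

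Call a site \emph{generic} if neither of its indices is a label of one of the fixed components. There are $O(n)$ other sites, and at only $O(1)$ of them is $\{i,\mu\}$ the pair of labels of a component. The non-generic sites therefore contribute
$$O\left(n^{-k/2}\left(n\psi^{-k/2}+\psi^{-k}\right)\right)=O(n^{-1/5}).$$
For $k\ge4$, the generic sites contribute $O(n^{2-k/2}\psi)=O(n^{-1/5})$.

This leaves $k=3$ at generic sites, where we sum over an unmatched index as in \cite{cesedge}. A product of $l$ chains is $\psi^{-l}$ times $3+l$ entries of $\cR$, in which each of $i$ and $\mu$ occurs three times. Write each diagonal entry as the entry of $\Pi$ plus an $O(\psi)$ remainder, and expand. There are three kinds of terms.
\begin{itemize}
\item A term with no factor from $\Pi$ is $O(\psi^3)$, and contributes $O(n^{1/2}\psi^3)=O(n^{-1/10})$.
\item In a term with exactly one such factor, say $\Pi_{\mu\mu}$, that factor does not depend on $\mu$, and $\mu$ occurs just once elsewhere. By \Cref{eq:entries}, the entry containing it sums to $O(\sqrt n)$. The other $1+l$ entries, together with $\psi^{-l}$, are $O(\psi)$. After summing over $i$, the contribution is $O(\psi)$. The case of $\Pi_{ii}$ is symmetric.
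\item A term with two such factors contains $\Pi_{ii}\Pi_{\mu\mu}$ and has $l=1$. Each of its two other entries contains just one of $i,\mu$. Both sums are $O(\sqrt n)$, and the contribution is $O(n^{-1/2}\psi^{-1})=O(n^{-3/10})$.
\end{itemize}
We conclude that $|\E\Phi(W,Y)-\E\Phi(W',Y')|\lesssim n^{-1/10}$, uniformly in $\mathcal E$.

Taking $\mathcal E$ to be the set of all count vectors gives $\E F(\mathbf e)\ge1-Cn^{-\eps}$ for the original entries. In particular, $Y$ has full rank and \Cref{eq:good} holds with probability at least $1-Cn^{-\eps}$. Dropping the cutoffs shows that the count vectors for the original and the Gaussian entries are within $Cn^{-\eps}$ in total variation. The theorem now follows from the Gaussian case.
\end{proof}

\begin{proof}[Proof of \Cref{th2}]
For real and complex Ginibre matrices, \Cref{eq:gumbel1} is proved in \cite{rider,ridersinclair} and \Cref{eq:gumbel2} in \cite{cesxdir}. We choose windows among the tiles with $||z_Q|-1|\le2n^{-1/2+\eps}$.

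For \Cref{eq:gumbel1}, take those with $|z_Q|\ge1+(1-\eps)\sqrt{\log n/(4n)}$. There are $O(n^{1/2+3\eps})$ of them, each with $\varpi(z_Q)\le n^{-1/2+\eps}$. For \Cref{eq:gumbel2}, take those with $\re z_Q\ge1+(1-\eps)\sqrt{\log n/(8n)}$. These satisfy $|\im z_Q|\le Cn^{-1/4+\eps/2}$, so there are $O(n^{1/4+7\eps/2})$ of them, each with $\varpi(z_Q)\le n^{-1/4+\eps/2}$. Both families have total weight $O(n^{4\eps})$, and so are windows.

With probability tending to one, the extreme Ginibre eigenvalue lies in the corresponding window. By \Cref{th1}, the extremes of the two ensembles then differ by at most $2n^{-1/2-\eps}=o((n\log n)^{-1/2})$. This proves both limits.

For the last claim, the $O(n^{2\eps})$ tiles meeting $z_0+n^{-1/2}\operatorname{supp}f$ form a window. By the intensity bounds in the proof of \Cref{lem:contour}, they contain $O(1)$ Ginibre eigenvalues in expectation. Match the eigenvalues within each tile, and use the uniform continuity of $f$.
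\end{proof}

\begin{proof}[Proof of \Cref{cor}]
The discarded zero eigenvalues do not affect stability, so the matrix is stable exactly when $\max_k\re\zeta_k<(1-\re c)/r$. By \Cref{eq:crn}, we have $r=1-\re c$ at $P/N=\alpha_S$, where the derivative of $\log r$ in $P/N$ is $1/(2\alpha_S(1-\alpha_S))$. Also $n=N\alpha_S(1-\alpha_S)+O(\sqrt{N\log N})$. Hence
$$\frac{1-\re c}{r}=1+\sqrt{\frac{\gamma'_n}{4n}}+\frac{t+o(1)}{\sqrt{4n\gamma'_n}},$$
and \Cref{eq:gumbel2} applies.
\end{proof}

\begin{proof}[Proof of \Cref{th3}]
Work on the event where the centred pair satisfies the conclusions of \Cref{th1} and \Cref{eq:good}. Outside the circle $|z|=1+n^{-1/2+\eps}$, the function $\cR-\Pi$ is holomorphic, and by \Cref{eq:lin} it is bounded at infinity. The maximum principle extends \Cref{eq:good} to this region.

In the normalisation $\sigma_y=1$, the means change the linearisation into
$$\widetilde{\cL}=\cL+\sqrt P\left(m_y(z_*-z)\mathbf f_1\mathbf f_2^*+\bar m_y\mathbf f_2\mathbf f_1^*\right).$$
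The compression of $\cR$ to $\mathbf f_1,\mathbf f_2$ has off-diagonal entries $O(\psi)$ and determinant $N/(Pz)+O(\psi)$. The matrix determinant lemma gives
$$\frac{\det\widetilde{\cL}(z)}{\det\cL(z)}=N|m_y|^2(z-z_*)\left(z^{-1}+O(\psi)\right)+O(\sqrt N\psi),$$
uniformly on $\Gamma$ and on bounded subsets of the exterior region. In particular $\det\widetilde{\cL}$ does not vanish identically, so the shifted $Y$ has full rank. Both determinants are then polynomials of degree $N$, whose roots are the respective $\zeta_k$.

By the argument principle, they have equally many roots in every tile of the window. Inside the circle, $\det\widetilde{\cL}$ has $N$ roots if $\lim|z_*|<1$, and $N-1$ roots if $\lim|z_*|>1$. In the second case, Rouch\'e's theorem on $|z-z_*|=N^{-1/2}$ locates the remaining root.
\end{proof}

\end{document}
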